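# Access-Network Association with Few Buffer Observations: Tight Bounds for Poisson Media Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations of the playback buffer are needed to use a costly backup server efficiently. An infinite stream is delivered by two Poisson servers, one free and one costly, and the free server alone is faster than playback. The interruption probability must be at most ε. We let ε → 0, with the initial buffer a fixed multiple of $L=\log(1/\epsilon)$ strictly inside the range where the costly server is both needed and sufficient.

Suppose the controller may look at the buffer at most $k$ times on every sample path. If each look is timed using the earlier ones, the optimal expected cost exceeds that of continuous monitoring by a factor $\exp(\Theta(Le^{-k/C})+O(1))$, with an explicit constant $C$. Thus $C\log\log(1/\epsilon)+O(1)$ looks are necessary and sufficient for a bounded factor. If the looks are scheduled in advance, the logarithm of the factor is, for large $k$, asymptotic to an explicit multiple of $L/k^2$, up to a bounded term. A bounded factor then takes $\Theta(\sqrt{\log(1/\epsilon)})$ looks. The lower bounds cover randomized policies.

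## I. Introduction

A media player fed by a free but unreliable network can be protected by occasional use of a paid one. ParandehGheibi, Médard, Ozdaglar and Shakkottai [1] designed several policies for this purpose. Let ε be the allowed interruption probability, and let the initial buffer be a fixed multiple of $L=\log(1/\epsilon)$ in the nontrivial range. Their off-line policy never sees the buffer, and its cost is of order $L$. Their online risky policy costs only a positive power of ε, but it watches the buffer at every instant.

Continuous observation is a strong requirement when the decision is made by a proxy or a network scheduler that has to poll the player. The objective of this paper is to find how far this requirement can be reduced. We keep the model of [1], with an infinite file and a free server faster than playback, and allow at most $k$ looks at the buffer on every sample path. Between looks, the controller may switch servers as it likes, but it learns nothing.

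Our contributions are two pairs of matching bounds, valid for small ε. Let $V$ be the optimal cost under continuous monitoring. We first show that the optimal cost $V_k$ with $k$ adaptively timed looks satisfies
$$\log(V_k/V)=\Theta(Le^{-k/C})+O(1),$$
uniformly in $k$, where $C$ is an explicit function of the two rates. A number of looks independent of ε therefore already brings the cost down to a positive power of ε. The number needed for cost $O(V)$ is $C\log L$, up to an additive constant.

We then consider looks whose times are fixed before playback. For large $k$, the loss in the logarithm of the cost is an explicit constant times $L/k^2$, up to a vanishing relative error and a bounded term. Cost $O(V)$ now takes order $\sqrt L$ looks, exponentially more than with adaptive timing.

The constant $C$ comes from a near miss. On a rare path, the buffer falls almost to the level where the costly server must be used, and then recovers. A cheap policy has to follow such a path without paying. This forces geometrically shrinking gaps between looks on the way down, and allows only geometrically growing gaps on the way up.

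The closest earlier work is [1] and its extended version [2], which proves optimality of a threshold policy in a Brownian approximation. Threshold policies for other streaming models are studied in [3], [4]. The online policies in these papers have full access to the buffer. Costly or limited observations have been studied in stochastic control [5], quickest detection [6] and estimation [7], and our timing rule is the one known as self-triggered control [8]. That a few stages can nearly match a fully sequential procedure is familiar from multistage testing [9] and from batched bandits [10], where geometric grids also appear. To our knowledge, these works give no bound on the observations needed under a small ruin probability constraint. Our proofs use classical exponential martingales, and the classical description of a walk conditioned on ruin by an exponential change of measure [11].

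## II. System Model and QoE Metrics

Let $N$ and $N^c$ be independent Poisson processes of rates $R_0>1$ and $R_c>0$, and put $R_1=R_0+R_c$. Let $\mathcal F_t$ be the usual filtration generated by these processes and an independent random seed. A *policy* is a predictable process $u_t\in\{0,1\}$, where $u_t=1$ means that the costly server is in use. The buffer is
$$x_t=D+N_t+\int_0^t u_s\,dN^c_s-t .$$
An interruption occurs at $\tau_e=\inf\{t:x_t\le0\}$. We define $x_t$ by the same formula after $\tau_e$.

The interruption probability and the cost are
$$p=\mathbf P(\tau_e<\infty),\qquad J=\mathbf E\int_0^{\tau_e}u_t\,dt .$$
A policy is *feasible* if $p\le\epsilon$. This cost is the one in [2]. Our upper bounds also count usage after $\tau_e$, as in [1], so the results hold under either convention.

**Definition 1.** A *$k$-look policy* has stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_k\le\tau_{k+1}=\infty$ such that, for each $i$, both $\tau_{i+1}$ and the restriction of $u$ to $(\tau_i,\tau_{i+1}]$ are $\mathcal F_{\tau_i}$-measurable. It is *scheduled* if $\tau_1,\dots,\tau_k$ are $\mathcal F_0$-measurable.

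We write $V$, $V_k$ and $V_k^{\rm sch}$ for the infimum of $J$ over all feasible policies, feasible $k$-look policies, and feasible scheduled $k$-look policies. The case $k=0$ is the off-line class. A look may reveal the entire past, but the policies we construct are deterministic and read only $x_{\tau_i}$.

Let $\alpha_i$ be the positive root of $r+R_i(e^{-r}-1)=0$, so that $\alpha_0<\alpha_1$. We use the following fact [1, Theorem 1], [2, Lemma 1]: a buffer started at $x\ge0$ and fed at constant rate $R_i$ empties with probability $e^{-\alpha_i x}$. By comparison with $u\equiv1$, it empties with probability at least $e^{-\alpha_1x}$ under any policy.

Throughout the paper,
$$L=\log(1/\epsilon),\qquad D=dL,\qquad 1/\alpha_1<d<1/\alpha_0,$$
with $d$ fixed and ε sufficiently small. This is the interior of the region studied in [1]. The letters $c$ and $K$ denote positive constants that depend only on $R_0,R_1,d$, and may change from line to line. Define
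$$T=\frac{L-\alpha_0D}{\alpha_1-\alpha_0},\qquad Z=D-T,\qquad\text{so that}\quad \epsilon=e^{-\alpha_0Z-\alpha_1T}. \tag{1}$$
Both $T$ and $Z$ are positive multiples of $L$. Up to a constant, $T$ is the threshold of the risky policy of [1].

Put $\gamma(r)=r+R_0(e^{-r}-1)$ and
$$\mu=R_0-1,\qquad \nu=\gamma'(\alpha_0)=1-R_0e^{-\alpha_0},\qquad g=\gamma(\alpha_1)=\frac{\alpha_1R_c}{R_1},$$
$$a=\frac{\alpha_1-\alpha_0}{g},\qquad b=\frac{\alpha_1}{g},\qquad \rho_-=1-\nu a,\qquad \rho_+=1+\mu b .$$
Strict convexity of γ gives $0<\rho_-<1$. The constants in our results are
$$C=\frac1{\log(1/\rho_-)}+\frac1{\log\rho_+},\qquad \Gamma=\frac{2\pi^2\alpha_0^2(1-\nu)}{ab\,\nu^3}. \tag{2}$$

## III. Basic Trade-offs between Cost and Risk

Define the *free walk* $w_t=Z+N_t-t$. We have $x_t\ge T+w_t$, with equality until the first costly packet. For $y\le Z$, let $\sigma_y$ be the first time that $w_t=y$. The walk has no downward jumps, and
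$$\mathbf P(\sigma_y<\infty)=e^{-\alpha_0(Z-y)}.$$

Let $\mathbf P_r$ be the law under which $N$ has rate $R_0e^{-r}$ and everything else is unchanged. Its density on $\mathcal F_t$ is $e^{-r(w_t-Z)-t\gamma(r)}$.

Let $X$ be the increment of the buffer over an interval of length ℓ, and put $\beta=R_c/R_0$. Then
$$\mathbf Ee^{-rX}=e^{\ell\gamma(r)}\ \ \text{if }u\equiv0,\qquad \mathbf Ee^{-rX}\le e^{-\beta r\ell}\ \ \text{if }u\equiv1\text{ and }0\le r\le\alpha_0. \tag{3}$$
The second bound uses $R_0(1-e^{-r})\ge r$ on $[0,\alpha_0]$. Note also that the expected number of costly packets received by time $\tau_e$ is $R_cJ$.

We begin with the benchmark.

**Lemma 1.** $V\ge c\,e^{-\alpha_0Z}$.

*Proof.* Take a feasible policy and put $y=-\log2/(\alpha_1-\alpha_0)$, so that $T+y>0$. Let $A$ be the event that $\sigma_y<\infty$ and no costly packet arrives by time $\sigma_y$. Then $\epsilon\ge\mathbf P(A)e^{-\alpha_1(T+y)}$. By (1), this says $\mathbf P(A)\le\frac12\mathbf P(\sigma_y<\infty)$. No interruption can occur by time $\sigma_y$, so $R_cJ\ge\frac12e^{-\alpha_0(Z-y)}$. ∎

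Our policies consist of a bounded number of consecutive *blocks*. Each block is free ($u\equiv0$) or costly ($u\equiv1$), and its type and length are chosen when it starts. The last block ends at a time ζ, after which $u\equiv0$.

**Lemma 2.** For such a policy,
$$p\le e^{-\alpha_1D}+\mathbf E\sum e^{-\alpha_1x+g\ell}+\mathbf Ee^{-\alpha_0x_\zeta}.$$
The sum is over the free blocks of length $\ell>0$, and $x$ is the buffer at the start of the block.

*Proof.* Let $Y_t=\exp(-\alpha_1x_{t\wedge\tau_e})$. It is constant after $\tau_e$, and it is a martingale on each costly block. On a free block, $e^{-\alpha_1x_t-gt}$ is a martingale. If that block starts before $\tau_e$, optional stopping bounds the conditional mean of $Y$ at its end by $e^{-\alpha_1x+g\ell}$. Hence the first two terms bound $\mathbf EY_\zeta\ge\mathbf P(\tau_e\le\zeta)$. The last term bounds $\mathbf P(\zeta<\tau_e<\infty)$. ∎

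The converses rest on the fact that a long interval with no look and no payment carries a definite risk. Let $p_t$ be the right-continuous version of $\mathbf P(\tau_e<\infty\mid\mathcal F_t)$. Let
$$\Delta(t)=\min\{\tau_i:\tau_i>t\}-t$$
be the time until the next look. Let $\mathcal N$ be the event that there is no interruption, no costly packet is ever received, and $\int_0^\infty u_t\,dt\le1$.

**Lemma 3.** Every $k$-look policy satisfies $\mathbf P(\mathcal N^c)\le p+(1+R_c)J$. For every stopping time σ, almost surely on $\mathcal N\cap\{\sigma<\infty,\ w_\sigma\ge0\}$,
$$p_\sigma\ge\exp\big(-\alpha_1(T+w_\sigma)+g\min\{\Delta(\sigma),T\}-g\big).$$

*Proof.* The first claim follows from Markov's inequality, applied to the usage time and to the number of costly packets up to $\tau_e$.

For the second, put $\ell=\min\{\Delta(\sigma),T\}$ and $v=\int_\sigma^{\sigma+\ell}u_t\,dt$. By Definition 1, ℓ and the control on $(\sigma,\sigma+\ell]$ are $\mathcal F_\sigma$-measurable. Given $\mathcal F_\sigma$, the number of arrivals in this interval is therefore Poisson with mean $R_0\ell+R_cv$. If $w_\sigma\ge0$, then $x_{\sigma+\ell}\ge T-\ell\ge0$, and so
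$$p_\sigma\ge\mathbf E[e^{-\alpha_1x_{\sigma+\ell}}\mid\mathcal F_\sigma]=e^{-\alpha_1x_\sigma+g(\ell-v)}.$$
On $\mathcal N$ we have $x_\sigma=T+w_\sigma$ and $v\le1$. ∎

## IV. Design and Analysis of Policies with Few Looks

In the first two parts we use the sequence $\delta_j=(j+2)^{-2}$, $j\ge0$. It satisfies $\prod_j(1-\delta_j)=1/2$.

### A. An Adaptive Policy

**Definition 2.** The *two-phase policy* has parameters $T'\in[T,D]$, $h\ge1$ and integers $m,n\ge0$. Call $z=x-T'$ the *height*, and put $Z'=D-T'$.

*First phase.* For $j=m,m-1,\dots,1$, run a free block of length $(az-j/g)^+$, where $z$ is the current height, and then look.

*Second phase.* Let $z_j$ be the height after $j$ looks of this phase. Set targets
$$y_0=\max\{z_0,h\},\qquad y_{j+1}=\rho_+(1-\delta_j)y_j .$$
For $j=0,\dots,n$, act as follows.

- If $z_j<y_j$, run a costly block of length $(\rho_+y_j-z_j)/\beta$.
- If $z_j\ge y_j$ and $j<n$, run a free block of length $b(1-\delta_j)y_j$.
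- If $j<n$, look at the end of the block.

After step $n$, use only the free server.

The policy makes at most $m+n$ looks. To treat cost and risk together, we assign *charges*. A costly block is charged its length. A free block of length $\ell>0$ that starts at height $z$ is charged $e^{-\alpha_1z+g\ell}$. The height $z$ at time ζ receives a final charge $e^{\alpha_1T'-\alpha_0z}$. By Lemma 2,
$$J+e^{\alpha_1T'}p\le e^{-\alpha_1Z'}+\mathbf E[\text{total charge}]. \tag{4}$$

**Lemma 4.** There is a constant $r_0\in(0,\alpha_0)$ with the following property. If
$$\tfrac12\alpha_0\rho_+^n\ge1+\alpha_1D/h, \tag{5}$$
then for every $z_0\in\mathbb R$, the expected charge of the second phase, including the final charge, is at most $Ke^{h-r_0z_0}$.

*Proof.* Note that $\frac12\rho_+^jy_0\le y_j\le\rho_+^jy_0$. Put $\theta_j=\delta_j\min\{\alpha_0,1/(R_0b)\}$. We claim that for $j<n$,
$$\mathbf E\big[e^{\theta_j(y_{j+1}-z_{j+1})}\mid z_j\big]\le e^{-\theta_j\delta_jy_j/2}. \tag{6}$$

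For a free block of length ℓ, we have $z_j\ge y_j$, $\ell\le by_j$ and $y_j+\mu\ell=y_{j+1}+\delta_jy_j$. Since $\gamma(\theta)\le-\mu\theta+R_0\theta^2/2$, the logarithm of the left side of (6) is at most
$$-\theta_j\delta_jy_j+R_0by_j\theta_j^2/2\le-\theta_j\delta_jy_j/2 .$$
For a costly block, (3) bounds the logarithm by $\theta_j(y_{j+1}-\rho_+y_j)=-\theta_j\rho_+\delta_jy_j$. This proves (6).

A free block at step $j$ has charge at most $e^{-\alpha_1\delta_jy_j}$. By (6) and the inequality $v\le e^{\theta v}/\theta$, the expected costly charge at step $j+1$ is at most
$$\beta^{-1}(\rho_+y_{j+1}+1/\theta_j)\,e^{-\theta_j\delta_jy_j/2}.$$
We have $\delta_j^2y_j\ge c\rho_+^{j/2}y_0$ and $y_0\ge1$. These two families of charges therefore sum to at most $Ke^{-cy_0}$.

Whether or not step $n$ has a costly block, (3) bounds the expected final charge by $e^{\alpha_1T'-\alpha_0y_n}$. By (5), this is at most $e^{-y_0}$.

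It remains to count a costly block at step 0. This occurs only if $z_0<h$, and its length is
$$(\rho_+h-z_0)/\beta\le(\beta r_0)^{-1}e^{r_0(\rho_+h-z_0)}.$$
Since $y_0\ge\max\{z_0,0\}$, the claim follows for any sufficiently small constant $r_0\le1/\rho_+$. ∎

The first phase raises the small exponent $r_0$ almost to $\alpha_0$.

**Lemma 5.** The expected charge of the first phase is at most $e^{-\alpha_0Z'}$. The height $z_0$ at its end satisfies
$$\mathbf Ee^{-r_0z_0}\le K\exp(-\alpha_0Z'+K\rho_-^mL).$$

*Proof.* Let $z^{(j)}$ be the height when $j$ steps remain, so that $z^{(m)}=Z'$ and $z^{(0)}=z_0$. Step $j$ has charge at most $e^{-\alpha_0z^{(j)}-j}$. Since $\gamma(\alpha_0)=0$, we have $\mathbf Ee^{-\alpha_0z^{(j)}}=e^{-\alpha_0Z'}$. Summing over $j\ge1$ proves the first claim.

Define $r_j=\psi(r_{j-1})$, where $\psi(r)=r-a\gamma(r)$. On $[0,\alpha_0]$ we have $\psi'\ge\psi'(\alpha_0)=\rho_->0$. Also $\psi(\alpha_0)=\alpha_0$, and $\psi(r)>r$ for $0<r<\alpha_0$. Hence $r_j\uparrow\alpha_0$. Taylor's formula gives
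$$\alpha_0-r_j\le\rho_-(\alpha_0-r_{j-1})\big(1+K(\alpha_0-r_{j-1})\big).$$
The differences $\alpha_0-r_j$ thus eventually decay geometrically, so the product of the correction factors converges. It follows that $\alpha_0-r_j\le K\rho_-^j$ and $|\gamma(r_j)|\le K\rho_-^j$.

Step $j$ has length at least $az^{(j)}-j/g$, and $\gamma(r_{j-1})<0$. By (3),
$$\mathbf E\big[e^{-r_{j-1}z^{(j-1)}}\mid z^{(j)}\big]\le\exp\big(-r_jz^{(j)}+j|\gamma(r_{j-1})|/g\big).$$
The last terms in these exponents are summable over $j$. Iteration gives $\mathbf Ee^{-r_0z_0}\le Ke^{-r_mZ'}$, and $0\le Z'\le dL$ completes the proof. ∎

**Theorem 1.** There are constants $c,K$ such that, for $1\le h\le cL$, some feasible policy makes at most $C\log(L/h)+K$ looks and has cost at most $e^{-\alpha_0Z+Kh}$.

*Proof.* Let $m$ be the least integer with $\rho_-^mL\le h$, and let $n\ge0$ be the least integer satisfying (5). Then $m+n\le C\log(L/h)+K$. By (4) and Lemmas 4 and 5,
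$$J+e^{\alpha_1T'}p\le e^{K_1h-\alpha_0Z'},$$
with a constant $K_1$ that does not depend on $T'\in[T,D]$.

Choose $T'=T+K_1h/(\alpha_1-\alpha_0)$. This is at most $D$ if $c$ is small. By (1), we obtain $p\le e^{K_1h-\alpha_0Z'-\alpha_1T'}=\epsilon$, and also $J\le e^{-\alpha_0Z+Kh}$. ∎

### B. A Matching Converse

**Theorem 2.** There are constants $h_0,K$ with the following property. If $h_0\le h\le Z$ and a feasible $k$-look policy has
$$J\le\frac{e^{-\alpha_0(Z-h)}}{8(1+R_c)},$$
then $k\ge C\log(L/h)-K$.

*Proof.* Let $\mathbf Q=\mathbf P(\,\cdot\mid\sigma_h<\infty)$. On $\mathcal F_{\sigma_h}$ this law agrees with $\mathbf P_{\alpha_0}$, whose density at $\sigma_h$ is the constant $e^{\alpha_0(Z-h)}$. Under $\mathbf Q$, the process $N$ therefore has rate $1-\nu$ until $\sigma_h$, and rate $R_0$ afterwards.

*Bounding the time to the next look.* By Lemma 3 and (1),
$$\mathbf Q(\mathcal N^c)\le e^{-\alpha_1T}+1/8\le1/4 .$$
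An interruption implies $\sigma_h<\infty$, so
$$\mathbf Q(\tau_e<\infty\mid\mathcal F_t)=p_t\,e^{\alpha_0(w_{t\wedge\sigma_h}-h)}.$$
This is a nonnegative $\mathbf Q$-martingale with mean at most $e^{-\alpha_1T-\alpha_0h}$. By Doob's maximal inequality, with $\mathbf Q$-probability at least $7/8$,
$$p_t\le8\exp(-\alpha_1T-\alpha_0w_{t\wedge\sigma_h})\quad\text{for all }t. \tag{7}$$

Let $\mathcal A$ be the event that both $\mathcal N$ and (7) hold. Then $\mathbf Q(\mathcal A)\ge5/8$. Put $K_0=1+(\log8)/g$. Combining (7) with Lemma 3, for each finite stopping time σ we have, almost surely on $\mathcal A\cap\{w_\sigma\ge0\}$,
$$\min\{\Delta(\sigma),T\}\le\begin{cases}aw_\sigma+K_0,&\sigma\le\sigma_h,\\ bw_\sigma+K_0,&\sigma>\sigma_h.\end{cases} \tag{8}$$

*Looks on the way down.* Define levels $y_0=h$ and $y_{i+1}=y_i/(\rho_-(1-\delta_i))$. Then $h\rho_-^{-i}\le y_i\le2h\rho_-^{-i}$. Consider the indices $i$ with $y_{i+1}\le\min\{Z,T/(2b)\}$. There are at least $\log(L/h)/\log(1/\rho_-)-K$ of them.

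By Wald's identities, the passage time $\sigma_{y_i}-\sigma_{y_{i+1}}$ has $\mathbf Q$-mean
$$\frac{y_{i+1}-y_i}{\nu}=ay_{i+1}+\frac{\rho_-\delta_iy_{i+1}}{\nu}$$
and variance $(y_{i+1}-y_i)(1-\nu)/\nu^3$. For large $h_0$, the last term of the mean exceeds $2K_0$ for every $i$. Chebyshev's inequality then gives
$$\mathbf Q\big(\sigma_{y_i}-\sigma_{y_{i+1}}\le ay_{i+1}+K_0\big)\le\frac{K}{\delta_i^2y_{i+1}}.$$
These probabilities sum to at most $K/h$.

Suppose that $\mathcal A$ occurs and none of these events does. Since $ay_{i+1}+K_0<T$, inequality (8) at time $\sigma_{y_{i+1}}$ places a look in each interval $(\sigma_{y_{i+1}},\sigma_{y_i})$.

*Looks on the way up.* Define times $t_0=K_2h$ and $t_{j+1}=\rho_+t_j/(1-\delta_j)$, so that $t_0\rho_+^j\le t_j\le2t_0\rho_+^j$. Choose the constant $K_2$ so that $bh+K_0\le\delta_jt_j/2$ for all $j$ and all $h\ge1$. Consider the indices $j$ with $t_{j+1}\le T$. There are at least $\log(L/h)/\log\rho_+-K$ of them.

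The variable $w_{\sigma_h+t_j}$ has mean $h+\mu t_j$ and variance $R_0t_j$. Outside an event of probability at most $\sum_jK/(\delta_j^2t_j)\le K/h$, we therefore have
$$|w_{\sigma_h+t_j}-h-\mu t_j|\le\min\{\mu,1/(2b)\}\,\delta_jt_j\quad\text{for all }j.$$
In that case $w_{\sigma_h+t_j}\ge0$, and for the indices considered,
$$bw_{\sigma_h+t_j}+K_0\le(\mu b+\delta_j)t_j\le t_{j+1}-t_j<T .$$
On $\mathcal A$, inequality (8) now places a look in each interval $(\sigma_h+t_j,\sigma_h+t_{j+1}]$.

For large $h_0$, all the required events occur together with positive probability. The intervals are disjoint, and adding the two counts proves the theorem. ∎

**Theorem 3.** For all sufficiently small ε we have $V=\Theta(e^{-\alpha_0Z})$, and for every $k\ge0$,
$$cLe^{-k/C}-K\ \le\ \log\frac{V_k}{V}\ \le\ KLe^{-k/C}+K .$$
In particular, if $k$ depends on ε, then $V_k/V$ stays bounded as $\epsilon\to0$ if and only if $k\ge C\log\log(1/\epsilon)-O(1)$.

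*Proof.* Lemma 1 and Theorem 1 with $h=1$ give the order of $V$. Let $K_3$ be a constant larger than the constants $K$ in Theorems 1 and 2, with $Le^{-K_3/C}\le Z$.

For the upper bound, apply Theorem 1 with $h=\max\{1,Le^{-(k-K_3)/C}\}$. If this $h$ is too large for that theorem, then $k$ is bounded by a constant. In that case use a single costly block of length $2L/(\alpha_0\beta)$. It needs no look, and Lemma 2 and (3) give $p\le\epsilon^{\alpha_1d}+\epsilon^2\le\epsilon$. Hence $\log(V_k/V)\le KL$, which suffices.

For the lower bound, put $h=Le^{-(k+K_3)/C}$. If $h\ge h_0$, Theorem 2 gives $V_k\ge ce^{-\alpha_0(Z-h)}$. If $h<h_0$, the claim follows from $V_k\ge V$. ∎

### C. Scheduled Looks

A schedule cannot follow a near miss, because it does not know when the near miss will happen. It has to cover all plausible times at once.

**Theorem 4.** For every $\eta>0$ there are $k_0$ and $K$, depending on $\eta,R_0,R_1,d$, such that for all sufficiently small ε and all $k\ge k_0$,
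$$\left|\log\frac{V_k^{\rm sch}}{V}-\frac{\Gamma Z}{k^2}\right|\le\eta\frac{Z}{k^2}+K .$$
In particular, $V_k^{\rm sch}/V$ stays bounded as $\epsilon\to0$ if and only if $k=\Omega(\sqrt{\log(1/\epsilon)})$.

*Proof.* Fix a small η. In this proof $c$ and $K$ may depend on η, while the constants in $O(\eta)$ are absolute. We work with $h_0\le h\le c_0L\le Z/2$, where $c_0$ is small and $h_0$ is large. These two are chosen last, and no $c$ or $K$ before the concluding step depends on them. Put
$$B=\alpha_0(Z-h),\qquad \kappa=\sqrt{\Gamma Z/(\alpha_0h)} .$$
We prove two statements.

**(a)** Some feasible scheduled policy has at most $(1+O(\eta))\kappa$ looks and cost at most $e^{-B+\eta h}$.

**(b)** Every feasible scheduled policy with cost at most $e^{-B-\eta h}$ has at least $(1-O(\eta))\kappa$ looks.

*The critical curve.* For $s\ge0$ define
$$\varphi(s)=\max_{0<r\le\alpha_1}\Big[\frac1{\alpha_0}-\frac{1+s\gamma(r)}r\Big].$$
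This function is convex. Taking $r=\alpha_0$ shows that it is nonnegative, and taking $r=\alpha_0/2$ shows that it tends to infinity.

The function $r\gamma'(r)-\gamma(r)$ increases strictly from zero. Hence the maximizer is unique and nonincreasing in $s$, and it solves $s(r\gamma'(r)-\gamma(r))=1$ when it is interior. It equals $\alpha_0$ only at $s_*=1/(\alpha_0\nu)$, so $s_*$ is the only zero of φ. Near $s_*$ we have $\varphi'(s)=-\gamma(r)/r$. Implicit differentiation, with $\gamma''(\alpha_0)=1-\nu$, gives
$$\varphi'(s_*)=0,\qquad \varphi''(s_*)=\nu^3/(1-\nu).$$

Put $\Phi(t)=B\varphi(t/B)$, and let $r=r(t)$ be the maximizer at $s=t/B$. Then $r(Z-h-\Phi(t))-t\gamma(r)=B$. So, for every $f\ge0$,
$$\mathbf Ef(w_t)=e^{-B}\,\mathbf E_r\big[e^{r(w_t-h-\Phi(t))}f(w_t)\big]. \tag{9}$$
When $r$ is interior, we also have $\mathbf E_rw_t=Z-t\gamma'(r)=h+\Phi(t)$.

The right spacing of looks at time $t$ turns out to be
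$$G(t)=ah+b\Phi(t),\qquad\text{for which}\quad gG(t)=\alpha_1(h+\Phi(t))-\alpha_0h. \tag{10}$$
Let $I=\{t:|t/B-s_*|\le\omega\}$. Choose $\omega<s_*/2$, and then $c_0$, small enough that on $I$,
$$\frac{\alpha_0}2\le r(t)\le\frac{\alpha_0+\alpha_1}2,\qquad |G'|\le\eta,\qquad|\Phi'|\le\frac\mu2,\qquad 2G<T .$$
Outside $I$ we have $\Phi\ge cL$. As $h/L\to0$, the quadratic expansion of φ gives
$$\int_I\frac{dt}{G(t)}=\int_{s_*-\omega}^{s_*+\omega}\frac{ds}{ah/B+b\varphi(s)}\sim\pi\sqrt{\frac{2B}{ab\,\varphi''(s_*)\,h}}\sim\kappa. \tag{11}$$
For small $c_0$, the integral thus lies between $(1-\eta)\kappa$ and $(1+\eta)\kappa$, and κ is as large as we wish.

*Proof of (a).* Choose a constant $s_1$ such that $(1-\eta)\Phi(t)\ge2L/\alpha_0$ for $t\ge s_1B$. Put
$$t_0=0,\qquad t_{i+1}=t_i+(1-\eta)G(t_i),\qquad y_i=h+(1-\eta)\Phi(t_i).$$
Let $n$ be the first index with $t_n\ge s_1B$, and look at times $t_1,\dots,t_n$. For $i<n$, the block $(t_i,t_{i+1}]$ is costly exactly when $x_{t_i}<T+y_i$. If $x_{t_n}<T+y_n$, add a last costly block of length $2L/(\alpha_0\beta)$.

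A step contained in $I$ contributes at least $(1-\eta)/(1+\eta)$ to the integral (11). Steps that start outside $I$ have length at least $cL$, so there are at most $K$ of them. At most one step leaves $I$. Hence $n\le(1+O(\eta))\kappa$.

Let $q_i=\mathbf E\min\{1,e^{-\alpha_1(w_{t_i}-y_i)}\}$. By (9), with $r=r(t_i)$,
$$q_i=e^{-B-r\eta\Phi(t_i)}\,\mathbf E_r\min\big\{e^{r(w_{t_i}-y_i)},\,e^{-(\alpha_1-r)(w_{t_i}-y_i)}\big\}.$$
Here $r\ge c$, because $t_i\le KL$. The last expectation is always at most 1. For $t_i\in I$ it is at most $K/\sqrt L$, since the atoms of $N_{t_i}$ have mass at most $K/\sqrt L$ and the integrand decays geometrically on both sides. Using $\Phi\ge cL$ outside $I$, we obtain for all $i\le n$
$$q_i\le KL^{-1/2}e^{-B-c\Phi(t_i)}. \tag{12}$$

Every block, including the last, has length at most $K(h+\Phi(t_i))$. Since $x_t\ge T+w_t$, it is costly with probability at most $q_i$. Therefore, for large $h_0$,
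$$J\le K(n+1)hL^{-1/2}e^{-B}\le K\sqrt h\,e^{-B}\le e^{-B+\eta h}.$$

By (10), $g(t_{i+1}-t_i)\le\alpha_1y_i-\alpha_0h$. The expected contribution of block $i$ to the sum in Lemma 2 is thus at most $e^{-\alpha_1T-\alpha_0h}q_i$, which is at most $K\epsilon/\sqrt L$ by (1) and (12). By (3) and the choice of $s_1$, the last term in Lemma 2 is at most $2\epsilon^2$. Hence
$$p\le\epsilon^{\alpha_1d}+K\epsilon/\sqrt h+2\epsilon^2\le\epsilon$$
for large $h_0$. This proves (a).

*Proof of (b).* By Markov's inequality, we can fix the seed so that $p\le3\epsilon$ and $J\le3e^{-B-\eta h}$. The look times are then deterministic. Let $S$ be the set of integers $t\in I$ with $\Delta(t)>(1+\eta)G(t)$. We first show that $S$ is small.

Let $A_t=\{0\le w_t-h-\Phi(t)<1\}$. For $t\in I$, this is the event that $N_t$ equals the ceiling of its $\mathbf P_r$-mean, and that mean is of order $L$. By (9) and Stirling's formula,
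$$\mathbf P(A_t)\ge ce^{-B}/\sqrt L .$$
Let σ be the first $t\in S$ at which $A_t$ occurs, or ∞ if there is none. Given $\sigma=t$, the event $A_{t+j}$ with $t+j\in I$ requires $w_{t+j}-w_t\le1+\mu j/2$. This has probability at most $Ke^{-cj}$. Consequently
$$c|S|e^{-B}/\sqrt L\le\sum_{t\in S}\mathbf P(A_t)\le K\,\mathbf P(\sigma<\infty). \tag{13}$$

On $\mathcal N\cap\{\sigma<\infty\}$, Lemma 3 and (10) give
$$p_\sigma\ge c\,e^{-\alpha_1T-\alpha_0h+\eta gG(\sigma)}\ge c\,\epsilon\,e^{B+\eta(\alpha_1-\alpha_0)h}.$$
Since $\mathbf E[p_\sigma;\sigma<\infty]\le3\epsilon$, this event has probability at most $Ke^{-B-ch}$. Lemma 3 and $\epsilon\le e^{-B-\alpha_0h}$ give the same bound for $\mathbf P(\mathcal N^c)$. By (13), for large $h_0$,
$$|S|\le K\sqrt L\,e^{-ch}\le\eta\kappa .$$

For large $h_0$, the function $1/G$ is at most η. It is also unimodal, so its sum over the integers of $I$ differs from its integral by at most 2. By (11),
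$$\sum_{t\in(I\cap\mathbb Z)\setminus S}\frac1{G(t)}\ge(1-O(\eta))\kappa .$$
Group the terms of this sum by the next look after $t$. There are at most $k$ groups. A group with smallest member $t$ lies in $[t,t+(1+\eta)G(t)]\cap I$. It has at most $(1+2\eta)G(t)$ members, and $G\ge(1-2\eta)G(t)$ at each of them. Each group therefore contributes at most $1+O(\eta)$. This proves (b).

*Conclusion.* Let $M$ be a sufficiently large absolute constant. Apply (a) with
$$h=\max\Big\{h_0,\ (1+M\eta)\frac{\Gamma Z}{\alpha_0k^2}\Big\},$$
which is at most $c_0L$ when $k\ge k_0$ and ε is small. Since $V=\Theta(e^{-\alpha_0Z})$, we get $\log(V_k^{\rm sch}/V)\le(\alpha_0+\eta)h+K$.

Next take $h=(1-M\eta)\Gamma Z/(\alpha_0k^2)$. If $h\ge h_0$, then (b) gives $\log(V_k^{\rm sch}/V)\ge(\alpha_0-\eta)h-K$. If $h<h_0$, the same bound follows from $V_k^{\rm sch}\ge V$ after enlarging $K$. Rescaling η proves the inequality of the theorem. The last assertion follows because $V_k^{\rm sch}$ is nonincreasing in $k$. ∎

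### D. Performance Comparison

The table summarizes Theorems 3 and 4. The middle column omits bounded additive terms.

| Timing of looks | $\log(\text{optimal cost}/V)$ | Looks needed for cost $O(V)$ |
|---|---|---|
| Scheduled | $(\Gamma+o(1))Z/k^2$ as $k\to\infty$ | $\Theta(\sqrt L)$ |
| Adaptive | $\Theta(Le^{-k/C})$ for all $k$ | $C\log L+O(1)$ |

The benchmark $V=\Theta(e^{-\alpha_0Z})$ has the same order as the cost bound for the risky policy in [1, Theorem 6]. The two-phase policy therefore attains that order with $C\log\log(1/\epsilon)+O(1)$ looks in place of continuous monitoring. By Theorem 2, only the additive constant in this count can be improved.

For the rates $R_0=1.05$ and $R_1=1.2$ used in [1], we have $\rho_-\approx0.714$, $\rho_+=1.4$, $C\approx5.94$ and $\Gamma\approx34$. Replacing ε by $\epsilon^2$ adds about four looks to the leading term of the adaptive count. We have not optimized the additive constants, so these figures are not a design rule for moderate ε.

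## V. Conclusions and Future Work

For an infinite Poisson stream with a free server faster than playback, we have determined how much buffer observation is needed to come within a constant factor of the optimal cost at high reliability. With adaptive timing, the answer is $C\log\log(1/\epsilon)$ looks, up to an additive constant. With a fixed schedule, it is of order $\sqrt{\log(1/\epsilon)}$.

Our bounds count looks on the worst sample path, and they keep $D/\log(1/\epsilon)$ away from the ends of its range. We have not determined the exact cost exponent for each small $k$, or the number of looks needed for cost $(1+o(1))V$. Finite files and Markov-modulated channels are also left open.
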